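\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\usepackage{algorithmic,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\Gup}{\overline{\Gamma}}
\newcommand{\Glo}{\underline{\Gamma}}

\begin{document}

\title{Age of Information with Multiple Sources:\\
A Counterexample, and a Short Proof for a Corrected Policy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study non-preemptive scheduling in a multi-source G/G/1 system, where the
cost is a weighted sum of the age of information (AoI) and the transmission
cost. The main theorem of Saurav and Vaze (arXiv:2204.02953) states that their
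randomized policy has competitive ratio at most
$\max\{4,\,3+\max_\ell\sigma_\ell^2/\mu_\ell^2\}$, where $\mu_\ell$ and
$\sigma_\ell^2$ are the mean and variance of the inter-generation time at
source $\ell$. That statement is false: the ratio of their policy is unbounded,
even for two sources with deterministic generation and service times. We show
that a corrected policy, using the same information, has competitive ratio at
most $4$ against non-preemptive offline policies. This holds for all
inter-generation and service distributions with finite second moments, without
which every policy has infinite cost. The proof is short. One recursion bounds
the AoI of the policy by a sum of three terms, and an elementary area estimate
bounds each term by the AoI of the competitor, with factors $1$, $2$ and $1$.
We also prove the stated bound for the original policy under an extra condition
on the service times. The condition holds, for example, when the sources share
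a nonzero service distribution whose second moment is at most eight times its
squared mean.
\end{abstract}

\section{Introduction}
A monitor that tracks several sources over one channel needs recent information
about all of them. The \emph{age} of a source is the time since the generation
of its newest packet at the monitor, and the age of information (AoI)
\cite{kaul} is the time average of the age. This paper revisits the guarantee
given by Saurav and Vaze \cite{sv} for AoI scheduling with general generation
and service times. We begin with the results closest to it.

\subsection{Prior Work}
In slotted time, Kadota et al.\ \cite{kadota18} showed that a stationary
randomized policy is within a factor $2$ of optimal when fresh packets are
always available. Kadota and Modiano \cite{kadota19} obtained a factor $4$ for
Bernoulli arrivals. Their method, which \cite{sv} and this paper both follow,
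bounds the AoI of any policy from below in terms of its delivery rates, and
then runs a randomized policy at those rates.

Zhao and Kadota \cite{zhao} treated renewal arrivals in slotted time. They
split the AoI of a randomized policy into an arrival term and a scheduling term
\cite[Proposition 3]{zhao}, and our upper bound is a continuous-time
counterpart of that formula. Their ratio grows with the variance of the
inter-generation times.

When packets are generated at will and service times differ between sources,
the AoI of randomized non-preemptive policies was computed by Gamgam, Akar and
Ulukus \cite{gamgam} and by Zhao, Tripathi and Kadota \cite{ztk}. Second
moments of the service times appear in both works. For Poisson arrivals and no
transmission cost, Saurav \cite{saurav} proposed picking a source at random and
sending its latest packet, and stated a ratio of $3$. We use this selection
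rule, but not its analysis (see Remark~\ref{rem:error}).

\subsection{Considered Problem}
We keep the model of \cite{sv}. Packets are generated according to renewal
processes, service times are general and depend on the source, and each
transmission has a cost. The benchmark is a non-preemptive policy that knows
all generation times in advance. Theorem~1 of \cite{sv} asserts that a
particular policy $\pi_{sr}$ has competitive ratio at most
\begin{equation}\label{eq:beta}
\beta=\max\Big\{4,\ 3+\max_\ell \sigma_\ell^2/\mu_\ell^2\Big\},
\end{equation}
whatever the service distributions. The same paper asks whether some policy has
a ratio that is also independent of the inter-generation distributions.

\subsection{Comparison with other Scheduling Problems}
If fresh packets are always available and service times are deterministic, the
problem is close to the data broadcast problem with non-uniform transmission
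times. For that problem, Kenyon and Schabanel \cite{ks} obtained a
$3$-approximation by accounting for the delay that a long message imposes on
all the others. This idea is theirs, and it is the ingredient missing from
\cite{sv}. In our setting, waiting for packets to be generated adds one more
unit to the ratio.

\subsection{Our Contributions}
Theorem~1 of \cite{sv} cannot be proved as stated, because it is false
(Theorem~\ref{thm:counter}). One must either change the policy or restrict the
instances. We carry out each repair separately.

\subsubsection{Policy}
As in \cite{sv}, sources are picked at random, with probabilities obtained from
a convex program. We add one linear term to that program, and we replace the
random marking of packets by a fixed pause between picks.

\subsubsection{Guarantee}
The corrected policy is $4$-competitive whenever the second moments are finite
(Theorem~\ref{thm:main}). In all other instances every policy has infinite
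cost. Since $4\le\beta$, this gives the bound \eqref{eq:beta} in the full
generality of the model. It also answers the question in \cite{sv} for
non-preemptive policies.

\subsubsection{Remarks on the Policy and the Guarantee}
If source $\ell$ is picked at rate $x_\ell$, its AoI is at most
\[
a_\ell+\frac1{x_\ell}+S(x).
\]
Here $a_\ell$ is the average age of the newest packet \emph{at the source}, and
$S(x)$ is the average time that the current transmission has already lasted.
Under any policy with transmission rates $y$, the AoI is at least each of
$a_\ell$, $1/(2y_\ell)$ and $S(y)$. The ratio is therefore at most $1+2+1$.

We claim no novelty for these three lower bounds individually. The
simplification comes from using them \emph{separately}, so that no correlation
between periods, waiting times and service times has to be controlled. Two
short lemmas then replace the eight lemmas and six appendices used for
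Theorem~1 of \cite{sv}. We use no result of \cite{sv}.

\subsubsection{The original policy}
If the service times are not all zero, the same two lemmas and one further
estimate show that $\pi_{sr}$ is $\max\{\beta,\kappa\}$-competitive
(Theorem~\ref{thm:orig}). The explicit quantity $\kappa$ measures how variable
and how unequal the service times are. Thus the statement in \cite{sv} is true
for its own policy whenever $\kappa\le4$.

\section{System Model}\label{sec:model}
There are $N$ sources and one monitor. The inter-generation times of packets at
source $\ell$ are independent and identically distributed (i.i.d.), with
distribution $\cG_\ell$, mean $\mu_\ell\in(0,\infty)$ and variance
$\sigma_\ell^2$. A packet is available from the instant of its generation, and
is transmitted at most once. The channel carries one packet at a time, without
preemption. The $i^{th}$ transmission of source $\ell$ lasts
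$d_{\ell i}\sim\cD_\ell$. These durations are independent of each other and of
the generation times. We write
\[
\gamma_\ell=\bbE[d_{\ell i}],\qquad \nu_\ell=\tfrac12\bbE[d_{\ell i}^2].
\]

The age of source $\ell$ is $\Delta_\ell(t)=t-\lambda_\ell(t)$, where
$\lambda_\ell(t)$ is the generation time of its newest packet received by time
$t$. Time $0$ counts as the generation time of a packet that the monitor
already holds, so $\Delta_\ell(0)=0$. Let
$\Delta_\ell^{av}(t)=\frac1t\int_0^t\Delta_\ell(v)\,dv$, and let $R_\ell(t)$ be
the number of transmissions that source $\ell$ has started by time $t$. Given
weights $\rho_\ell>0$ and costs $c_\ell\ge0$, the cost of a policy $\pi$ up to
time $t$ is
\[
\Gamma_t(\pi)=\frac1N\sum_{\ell=1}^N
\Big(\rho_\ell\Delta_\ell^{av}(t)+\frac{c_\ell R_\ell(t)}{t}\Big).
\]

\begin{definition}
A \emph{causal policy} knows the past, the weights and costs, the distributions
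$\cD_\ell$ and the means $\mu_\ell$. An \emph{offline policy} also knows all
generation times in advance. Both are non-preemptive, and neither knows the
duration of a transmission before starting it.
\end{definition}

\begin{definition}\label{def:cr}
Let $\Gup(\pi)=\limsup_{t\to\infty}\bbE[\Gamma_t(\pi)]$ and
$\Glo(\pi)=\liminf_{t\to\infty}\Gamma_t(\pi)$. A causal policy $\pi$ is
\emph{$\alpha$-competitive} if, for every offline policy $\pi'$, we have
$\Gup(\pi)\le\alpha\,\Glo(\pi')$ with probability $1$.
\end{definition}

\begin{remark}
In \cite{sv}, the limit $\Gamma=\lim_t\Gamma_t$ is taken to exist, and the
competitive ratio is
$\textsc{cr}_\pi=\bbE[\Gamma(\pi)]/\bbE[\Gamma(\pi^\star_{OF})]$, where
$\pi^\star_{OF}$ is an optimal offline policy. By Fatou's lemma,
$\bbE[\Gamma(\pi)]\le\Gup(\pi)$. Hence an $\alpha$-competitive policy has
$\textsc{cr}_\pi\le\alpha$. Definition~\ref{def:cr} lets us work without
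assuming that the limits exist.
\end{remark}

\begin{assumption}\label{ass:finite}
Throughout, every $\sigma_\ell^2$ and $\nu_\ell$ is finite. Otherwise all
policies have infinite cost (see the end of Appendix~\ref{app:lb}), and the
ratio is undefined.
\end{assumption}

Let $A_\ell(t)$ be the time since the last generation at source $\ell$ at or
before $t$. By the renewal reward theorem, with probability $1$,
\begin{equation}\label{eq:a}
\frac1t\int_0^tA_\ell(v)\,dv\ \longrightarrow\
a_\ell:=\frac{\mu_\ell^2+\sigma_\ell^2}{2\mu_\ell}.
\end{equation}
Finally, for vectors of rates $x=(x_1,\dots,x_N)$, define
\[
S(x)=\sum_{j=1}^N\nu_jx_j,\qquad
\cK=\Big\{x:\ 0<x_\ell\le\frac1{\mu_\ell}\ \ \forall\ell,\quad
\sum_{j=1}^N\gamma_jx_j\le1\Big\}.
\]

\section{Stationary Randomized Causal Transmission Policy}\label{sec:policy}
For positive rates $x$ with $\sum_j\gamma_jx_j\le1$, put
\[
m=\frac1{\sum_jx_j},\qquad \tau=m\Big(1-\sum_j\gamma_jx_j\Big).
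\]
The policy $\pi_x$ is given in Algorithm~\ref{alg}. Its rounds have mean length
$\sum_jmx_j\gamma_j+\tau=m$, so source $\ell$ is picked at rate $x_\ell$.

\begin{algorithm}
\caption{Stationary randomized policy $\pi_x$.}\label{alg}
\begin{algorithmic}[1]
\FOR{round $n=1,2,\dots$}
\STATE pick a source, choosing $\ell$ with probability $mx_\ell$;
\IF{the monitor does not hold the latest packet of source $\ell$}
\STATE transmit that packet;
\ELSE
\STATE stay idle for an independent time drawn from $\cD_\ell$;
\ENDIF
\STATE pause for time $\tau$;
\ENDFOR
\end{algorithmic}
\end{algorithm}

We choose the rates by solving the convex program
\begin{equation}\label{eq:program}
x^\star\in\underset{x\in\cK}{\arg\min}\ \sum_{\ell=1}^N
\Big(\frac{\rho_\ell}{x_\ell}+\rho_\ell S(x)+c_\ell x_\ell\Big).
\end{equation}
The minimum is attained, since the closure of $\cK$ is compact and the
objective tends to infinity as any $x_\ell\to0$.

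\begin{theorem}\label{thm:main}
For all $N$, $\rho_\ell$, $c_\ell$, and all $\cG_\ell$, $\cD_\ell$ with finite
second moments, the policy $\pi_{x^\star}$ is $4$-competitive. In particular,
$\textsc{cr}_{\pi_{x^\star}}\le4\le\beta$.
\end{theorem}

The proof compares a lower bound for an arbitrary policy with an upper bound
for $\pi_x$.

\begin{lemma}\label{lem:lb}
Let $\pi$ be an offline policy. With probability $1$, either
$\Glo(\pi)=\infty$, or there are $y\in\cK$ and numbers $\bar\Delta_\ell$,
depending on the sample path, such that
\[
\Glo(\pi)=\frac1N\sum_{\ell=1}^N(\rho_\ell\bar\Delta_\ell+c_\ell y_\ell),
\qquad
\bar\Delta_\ell\ge\max\Big\{a_\ell,\ \frac1{2y_\ell},\ S(y)\Big\}
\quad\forall\ell.
\]
\end{lemma}

\begin{lemma}\label{lem:ub}
Let $x$ be positive with $\sum_j\gamma_jx_j\le1$. Under $\pi_x$, for every
source $\ell$,
\[
\limsup_{t\to\infty}\bbE[\Delta_\ell^{av}(t)]\le a_\ell+\frac1{x_\ell}+S(x),
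\qquad
\limsup_{t\to\infty}\frac{\bbE[R_\ell(t)]}{t}\le x_\ell .
\]
\end{lemma}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Let $\pi$ be an offline policy. There is nothing to prove on the event
$\Glo(\pi)=\infty$, so take $y$ and $\bar\Delta_\ell$ from Lemma~\ref{lem:lb}.
Applying Lemma~\ref{lem:ub}, the optimality of $x^\star$, and
Lemma~\ref{lem:lb} in turn, we get
\begin{align*}
N\,\Gup(\pi_{x^\star})
&\le\sum_\ell\Big[\rho_\ell\Big(a_\ell+\frac1{x^\star_\ell}+S(x^\star)\Big)
+c_\ell x^\star_\ell\Big]\\
&\le\sum_\ell\Big[\rho_\ell\Big(a_\ell+\frac1{y_\ell}+S(y)\Big)
+c_\ell y_\ell\Big]\\
&\le\sum_\ell\big[(1+2+1)\rho_\ell\bar\Delta_\ell+c_\ell y_\ell\big]
\ \le\ 4N\,\Glo(\pi).
\end{align*}
\end{IEEEproof}

Lemmas~\ref{lem:lb} and \ref{lem:ub} are proved in Appendices~\ref{app:lb} and
\ref{app:ub}. Nothing in the next section is needed for Theorem~\ref{thm:main}.

\section{The Original Policy}\label{sec:orig}
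In our notation, the policy $\pi_{sr}$ of \cite[Algorithm 1]{sv} first solves
\begin{equation}\label{eq:svprogram}
x\in\underset{z\in\cK}{\arg\min}\ \sum_{\ell=1}^N
\Big(\frac{2\rho_\ell}{z_\ell}+c_\ell z_\ell\Big).
\end{equation}
It marks each packet of source $\ell$ independently with probability
$p_\ell=\mu_\ell x_\ell$, and discards the others. It then runs the rounds of
Algorithm~\ref{alg} on the marked packets, picking $\ell$ with probability
$x_\ell/\sum_jx_j$ and never pausing. Put $u=\sum_j\gamma_jx_j$, which lies in
$(0,1]$ unless all service times are zero. Then \emph{$\pi_{sr}$ is exactly
$\pi_{x/u}$ applied to the marked packets}.

\subsection{A Counterexample}
\begin{theorem}\label{thm:counter}
For every integer $k\ge2$, there is an instance with two sources, zero
transmission costs, and deterministic generation and service times, in which
\[
\textsc{cr}_{\pi_{sr}}\ge\frac{k^2}{4(k+3)} .
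\]
In these instances $\beta=4$, so Theorem~1 of \cite{sv} fails for $k\ge20$.
\end{theorem}

\begin{IEEEproof}
Both sources generate a packet at every integer time, so $\mu_\ell=1$ and
$\sigma_\ell=0$. The service times are the constants $\gamma_1=1$ and
$\gamma_2=k^2$. The weights are $\rho_1=1$ and $\rho_2=k^{-2}$.

With $u_\ell=\gamma_\ell x_\ell$, the objective in \eqref{eq:svprogram} is
$2/u_1+2/u_2$, and the channel constraint is $u_1+u_2\le1$. The unique
minimizer is $u_1=u_2=1/2$, which also satisfies $x_\ell\le1$. Hence $u=1$, and
by the strong law, $\pi_{sr}$ picks source $2$ at long-run rate
$x_2=1/(2k^2)$. After each such pick, source $1$ delivers nothing for $k^2$
time units, so its age integrates to at least $k^4/2$ over that interval.
Therefore $2\,\Glo(\pi_{sr})\ge k^2/4$ with probability $1$.

Now let $\pi$ repeat the following cycle of length $k^3$, starting at time $1$:
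one transmission of source $2$, then $k^3-k^2$ transmissions of source $1$.
Each transmission carries the packet generated at its start. Source $1$ has age
$1$ after each reception. In each cycle it has one gap of length $k^2+1$
between receptions, and $k^3-k^2-1$ gaps of length $1$. Source $2$ has age
$k^2$ after each reception, and gaps of length $k^3$. Thus
\[
2\,\Gamma(\pi)=1+\frac{(k^2+1)^2+(k^3-k^2-1)}{2k^3}
+\frac1{k^2}\Big(k^2+\frac{k^3}2\Big)=k+\frac52+\frac1{2k}\le k+3 .
\]
Dividing the two bounds proves the claim. For $k=20$, the ratio is at least
$400/92>4$.
\end{IEEEproof}

\begin{remark}\label{rem:error}
The error is in the proof of \cite[Lemma 2]{sv} (Appendices D and F there). The
wait of a marked packet is bounded by the gap between picks of its source that
\emph{contains its generation time}. That gap is then assigned the mean of a
typical gap. But long gaps are more likely to contain a packet (the inspection
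paradox), so second moments must enter. Indeed, for $N=1$, Lemma~\ref{lem:lb}
gives $\bar\Delta_1\ge\max\{1/(2y_1),\nu_1y_1\}\ge\sqrt{\nu_1/2}$ for every
policy. No upper bound that involves the service distributions only through
their means can therefore hold in general. This also applies to
\cite[Lemma 3]{saurav}.
\end{remark}

\begin{remark}
The G/M/1 guarantee in \cite[Theorem 2]{sv} fails on the same instances, once
the service times are made exponential with the same means. Its policy
replaces $2$ by $3$ in \eqref{eq:svprogram}, which changes nothing when
$c_\ell=0$. Now $\nu_2=k^4$, so the argument above gives $2\,\Glo\ge k^2/2$. In
contrast, Lemma~\ref{lem:ub} with rates $(1/2,k^{-3})$ gives a non-preemptive
policy with $2\,\Gup\le2k+4$. We prove no guarantee against preemptive
policies.
\end{remark}

\subsection{A Valid Guarantee for $\pi_{sr}$}
\begin{theorem}\label{thm:orig}
Suppose that the second moments are finite and that not all $\gamma_\ell$ are
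zero. With $x$ from \eqref{eq:svprogram}, let
\[
\kappa=\frac{\sum_j\nu_jx_j}{\sum_j\gamma_jx_j}\cdot
\frac{\sum_\ell\rho_\ell}{\sum_\ell\rho_\ell\gamma_\ell}.
\]
Then $\pi_{sr}$ is $\max\{\beta,\kappa\}$-competitive. In particular,
$\textsc{cr}_{\pi_{sr}}\le\beta$ whenever $\kappa\le4$.
\end{theorem}

The condition $\kappa\le4$ holds in the following two cases, for all weights,
costs and $\cG_\ell$.

\paragraph{Common service distribution}
If all $\cD_\ell$ are equal, then $\kappa=\bbE[d^2]/(2\gamma^2)$. So it is
enough that $\bbE[d^2]\le8\gamma^2$.

\paragraph{Comparable means}
Suppose that each $\cD_\ell$ has variance at most $\gamma_\ell^2$, as the
exponential, uniform and Rayleigh distributions do. Then
$\nu_\ell\le\gamma_\ell^2$, and
$\kappa\le\max_\ell\gamma_\ell/\min_\ell\gamma_\ell$. So it is enough that the
means are within a factor $4$ of each other.

\medskip
For Theorem~\ref{thm:orig}, one of the three lower bounds must be sharpened.
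The sharper inequality is the one behind \cite[Lemma 1]{sv}, and
Appendix~\ref{app:sharp} proves it independently.

\begin{lemma}\label{lem:sharp}
With probability $1$, the quantities constructed in Lemma~\ref{lem:lb} also
satisfy $\bar\Delta_\ell\ge1/(2y_\ell)+\gamma_\ell$ for every $\ell$.
\end{lemma}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:orig}]
The marked packets of source $\ell$ form a renewal process. Its gaps are
geometric sums of inter-generation times, with mean $\mu_\ell/p_\ell=1/x_\ell$
and second moment $\sigma_\ell^2/p_\ell+(2-p_\ell)\mu_\ell^2/p_\ell^2$. For
this process, the constant in \eqref{eq:a} is therefore
\[
\frac1{x_\ell}+\frac{\mu_\ell}2\Big(\frac{\sigma_\ell^2}{\mu_\ell^2}-1\Big)
\le\frac1{x_\ell}+\frac{(\beta-4)\mu_\ell}2 .
\]
By Lemma~\ref{lem:ub} with rates $x/u$, the AoI exceeds this constant by at
most $u/x_\ell+S(x)/u$, where $u\le1$. Only marked packets are sent, so the
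expected transmission rate is at most $x_\ell$. Also,
$\sum_\ell\rho_\ell S(x)/u=\kappa\sum_\ell\rho_\ell\gamma_\ell$. Hence
\[
N\,\Gup(\pi_{sr})\le\sum_\ell\Big(\frac{2\rho_\ell}{x_\ell}+c_\ell x_\ell\Big)
+\sum_\ell\rho_\ell\Big(\frac{(\beta-4)\mu_\ell}2+\kappa\gamma_\ell\Big).
\]
Let $\pi$ be an offline policy, and take $y$ from Lemma~\ref{lem:lb} on the
event $\Glo(\pi)<\infty$. By \eqref{eq:svprogram}, replacing $x$ by $y$ does
not decrease the first sum. In the second sum, use $\mu_\ell\le1/y_\ell$.
Lemma~\ref{lem:sharp} then gives
\[
N\,\Gup(\pi_{sr})\le\sum_\ell\Big[\rho_\ell\Big(\frac{\beta}{2y_\ell}
+\kappa\gamma_\ell\Big)+c_\ell y_\ell\Big]
\le\max\{\beta,\kappa\}\,N\,\Glo(\pi).
\]
\end{IEEEproof}

\section{Conclusions}
The policy of \cite{sv} does not account for the time during which one
transmission blocks all sources, and its competitive ratio is unbounded. It
does meet the stated bound when $\kappa\le4$. Charging for this blocking, and
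pausing instead of marking packets, gives a policy that is $4$-competitive
against non-preemptive offline policies for all distributions with finite
second moments. The analysis needs only a term-by-term comparison of three
quantities. We do not know the smallest constant that a causal policy can
achieve.

\appendices

\section{Proof of Lemma~\ref{lem:lb}}\label{app:lb}
Let $n_\ell=n_\ell(t)$ be the number of transmissions of source $\ell$
completed by time $t$, so that $0\le R_\ell(t)-n_\ell\le1$. On every sample
path,
\begin{equation}\label{eq:three}
\int_0^t\Delta_\ell(v)\,dv\ \ge\ \max\bigg\{\int_0^tA_\ell(v)\,dv,\quad
\frac{t^2}{2(n_\ell+1)},\quad
\sum_{j=1}^N\sum_{i=1}^{n_j}\frac{d_{ji}^2}2\bigg\}.
\end{equation}
The first bound holds because $\Delta_\ell\ge A_\ell$. For the other two, note
that an open interval of length $w$ with no reception from source $\ell$
contributes at least $w^2/2$ to the integral. The receptions from $\ell$ cut
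$[0,t]$ into $n_\ell+1$ such intervals, and Cauchy--Schwarz gives the second
bound. The interiors of the completed transmissions of all sources are also
disjoint intervals of this kind, since there is no preemption. This gives the
third bound.

Fix a sample path on which \eqref{eq:a} holds, together with the strong laws
for $d_{ji}$, for $d_{ji}^2$, and for the numbers of generated packets. Suppose
that $\Glo(\pi)<\infty$, and choose a sequence of times $t\to\infty$ along
which $\Gamma_t(\pi)\to\Glo(\pi)$. Along it, $\Delta_\ell^{av}(t)$ is bounded,
because $\rho_\ell>0$. Also, $n_\ell$ is at most the number of generated
packets. After passing to a subsequence, we therefore have
\[
\Delta_\ell^{av}(t)\to\bar\Delta_\ell<\infty,\qquad
n_\ell/t\to y_\ell\le1/\mu_\ell\qquad\forall\ell .
\]
This gives the formula for $\Glo(\pi)$. Now divide \eqref{eq:three} by $t$ and
take the limit. The second bound gives $y_\ell>0$ and
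$\bar\Delta_\ell\ge1/(2y_\ell)$. The first and third give
$\bar\Delta_\ell\ge a_\ell$ and $\bar\Delta_\ell\ge S(y)$. Finally,
$\sum_j\sum_{i\le n_j}d_{ji}\le t$ gives $\sum_j\gamma_jy_j\le1$, so $y\in\cK$.
\hfill$\blacksquare$

The strong laws used here remain valid, with infinite limits, if some
$\sigma_\ell^2$ or $\nu_\ell$ is infinite. The argument then contradicts
$\bar\Delta_\ell<\infty$, so $\Glo(\pi)=\infty$ with probability $1$. This
justifies Assumption~\ref{ass:finite}.

\section{Proof of Lemma~\ref{lem:ub}}\label{app:ub}
Fix $\ell$. Round $n$ starts at time $s_n$, with $s_1=0$. It picks source
$J_n$, transmits or idles for time $V_n$, and has total length $L_n=V_n+\tau$.
Transmitting and idling have the same distribution of duration. Hence the pairs
$(J_n,V_n)$ are i.i.d.\ and independent of the generation times, with
\[
\bbP(J_n=\ell)=mx_\ell,\qquad \bbE[L_n]=m,\qquad \tfrac12\bbE[V_n^2]=mS(x).
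\]
Let $M=\min\{n:s_n+V_n>t\}$. By the strong law and the elementary renewal
theorem, $M/t\to1/m$ almost surely and $\bbE[M]/t\to1/m$. The convergence thus
holds in $L^1$. Only rounds $n\le M$ can start by time $t$, so Wald's identity
gives $\bbE[R_\ell(t)]\le mx_\ell\,\bbE[M]$. This proves the second claim.

\emph{The recursion.} Let $Y_n$ be the age of source $\ell$ at time $s_n$,
counting the receptions of rounds $1,\dots,n-1$. Then $Y_1=0$,
$Y_n\ge A_\ell(s_n)$, and
\begin{equation}\label{eq:rec}
Y_{n+1}=Y_n+L_n-\mathbf 1\{J_n=\ell\}\big(Y_n-A_\ell(s_n)\big).
\end{equation}
This also holds when $\ell$ is picked and stays idle, because then
$Y_n=A_\ell(s_n)$. The pair $(J_n,V_n)$ is independent of
$(Y_n,A_\ell(s_n),\mathbf 1\{n\le M\})$. Sum \eqref{eq:rec} over $n\le M$, use
$Y_{M+1}\ge0$, and take expectations:
\begin{equation}\label{eq:sumY}
mx_\ell\,\bbE\sum_{n\le M}\big(Y_n-A_\ell(s_n)\big)\le m\,\bbE[M].
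\end{equation}

The age is at most $Y_n$ during the pause that precedes $s_n$. It then grows
from $Y_n$ at unit rate for time $V_n$. These two intervals contribute at most
$Y_nL_n+V_n^2/2$ to the integral of the age, and for $n\le M$ they cover
$[0,t]$. By the same independence and \eqref{eq:sumY},
\begin{align*}
\bbE\int_0^t\Delta_\ell(v)\,dv
&\le m\,\bbE\sum_{n\le M}Y_n+mS(x)\,\bbE[M]\\
&\le m\,\bbE[M]\Big(\frac1{x_\ell}+S(x)\Big)+m\,\bbE\sum_{n\le M}A_\ell(s_n).
\end{align*}
Since $m\,\bbE[M]/t\to1$, it remains to show that the last term is at most
$a_\ell t+o(t)$.

\emph{The age at the source.} Let $\phi(s)=\bbE[A_\ell(s)]$. This is the
convolution of the renewal measure of $\cG_\ell$ with $h(v)=v\,\bbP(X>v)$,
where $X\sim\cG_\ell$. The function $h$ is directly Riemann integrable, since
$\bbE[X^2]<\infty$. By the key renewal theorem \cite[Ch.~XI]{feller}, $\phi(s)$
tends to $\mu_\ell^{-1}\int_0^\infty h=a_\ell$ if $\cG_\ell$ is non-arithmetic.
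If $\cG_\ell$ has span $\delta$, then along multiples of $\delta$ it tends to
$\delta\mu_\ell^{-1}\sum_{j\ge0}h(j\delta)=a_\ell-\delta/2$, and so
\[
\phi(s)=a_\ell-\delta/2+(s\bmod\delta)+o(1).
\]
In both cases $\phi$ is bounded, and we claim that
\begin{equation}\label{eq:cesaro}
\limsup_{k\to\infty}\frac1k\sum_{n\le k}\bbE[\phi(s_n)]\le a_\ell .
\end{equation}
In the non-arithmetic case, this follows from $s_n\to\infty$.

In the arithmetic case, consider the average of the distributions of
$s_1,\dots,s_k$ modulo $\delta$. Its $j^{th}$ Fourier coefficient is
$\frac1k\sum_{n=0}^{k-1}\zeta_j^{\,n}$, where
$\zeta_j=\bbE[e^{2\pi\mathrm{i}jL_1/\delta}]$. This tends to
$\mathbf 1\{\zeta_j=1\}$. The set $\{j:\zeta_j=1\}$ is a subgroup $q\mathbb Z$
of $\mathbb Z$. If $q=0$, the averaged distribution tends to the uniform one on
$[0,\delta)$. If $q\ge1$, it is supported on
$\{0,\delta/q,\dots,(q-1)\delta/q\}$ and tends to the uniform one there. Either
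way its mean has a limit that is at most $\delta/2$, which proves
\eqref{eq:cesaro}.

Finally, take $k=\lceil t/m\rceil$. Since the rounds are independent of the
generation times,
\[
\bbE\sum_{n\le M}A_\ell(s_n)=\bbE\sum_{n\le M}\phi(s_n)
\le\sum_{n\le k}\bbE[\phi(s_n)]+\|\phi\|_\infty\,\bbE|M-k|
\le\frac{a_\ell t}m+o(t).
\]
This proves the first claim. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:sharp}}\label{app:sharp}
We use the following martingale strong law \cite[Lemma 2]{laiwei}. If
$\epsilon_i$ are martingale differences with bounded conditional variances, and
$W_i$ is predictable, then with probability $1$,
\begin{equation}\label{eq:mart}
\sum_{i\le n}W_i\epsilon_i=o\Big(\sum_{i\le n}W_i^2\Big)+O(1).
\end{equation}

Fix $\ell$. Let $b_i$ be the start of its $i^{th}$ transmission, with $b_0=0$.
Put $W_i=b_i-b_{i-1}$, or $W_i=0$ if that transmission never occurs. The value
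of $W_i$ is determined by the generation times, the randomness of the policy,
the service times of the other sources, and $d_{\ell1},\dots,d_{\ell(i-1)}$.
Hence \eqref{eq:mart} applies with $\epsilon_i=d_{\ell i}-\gamma_\ell$.

Let $n=n_\ell(t)$. The integral of $\Delta_\ell$ over $[0,t]$ is the area of
the region $\{(v,w):\lambda_\ell(w)<v\le w\le t\}$. We have
$\lambda_\ell(w)\le b_{i-1}$ for $w<b_i+d_{\ell i}$. So, for each $i\le n$, the
region contains all points with $b_{i-1}<v\le b_i$ and $v\le w<b_i+d_{\ell i}$.
It also contains all points with $b_n<v\le w\le t$. Therefore
\begin{equation}\label{eq:sharp}
\int_0^t\Delta_\ell(w)\,dw\ \ge\
\frac12\Big(\sum_{i\le n}W_i^2+(t-b_n)^2\Big)+\sum_{i\le n}W_id_{\ell i}.
\end{equation}
Along the sequence of times chosen in Appendix~\ref{app:lb}, the left side is
$O(t)$. Hence $\sum_{i\le n}W_i^2=O(t)$ and $b_n=t-o(t)$. By \eqref{eq:mart},
the last sum in \eqref{eq:sharp} equals
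$\gamma_\ell b_n+o(t)=\gamma_\ell t+o(t)$. By Cauchy--Schwarz, the first term
is at least $t^2/(2(n+1))$. Dividing by $t$ and taking the limit gives
$\bar\Delta_\ell\ge1/(2y_\ell)+\gamma_\ell$. \hfill$\blacksquare$

\end{document}
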